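\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\etab}{\bar{\eta}}
\newcommand{\rmin}{\rho_{\min}}
\DeclareMathOperator{\Mem}{Mem}
\DeclareMathOperator{\rnd}{rnd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}

\title{Connected subgraphs determine the memory of\\ sequential Bayesian inference for network change points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory is needed to track the posterior in the graphical model of Amini and Nguyen for multiple change points. On every connected network $G$, the answer is the number $N(G)$ of connected sets of nodes. There is an exact recursive filter with $N(G)$ real coordinates. Every continuous filter with fewer coordinates confuses two bounded data sequences, one giving each node a posterior probability of change near $0$ and the other near $1$. For discrete data with lattice log-likelihoods, approximate inference over $n$ steps takes $(N(G)+o(1))\log_2 n$ bits. In particular, exact inference on paths and cycles has a cost per step that is polynomial in the size of the network and constant in time, while on stars the better of the two known exact algorithms has essentially optimal memory.
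\end{abstract}

\section{Introduction}
A sequential Bayesian procedure replaces past data by a summary, which it updates as observations arrive. In the classical change point problem~\cite{Shi}, a single number is enough. The situation is less clear when each of the $d$ nodes of a network has its own change point and neighboring nodes share observations. For this model, Amini and Nguyen~\cite{AN1,AN2} give three algorithms. The first is exact on trees, but it keeps the whole history and costs $O(nd)$ at time $n$. The second is an exact recursion on a vector of length $2^d$. The third is a mean-field approximation that keeps $d$ numbers. Viewing the last two as iterated random functions, they give conditions under which both converge to the same limit once all the changes have occurred~\cite{AN2}. This leaves open how far the exact recursion can be compressed, and how much accuracy a smaller summary must lose.

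In this paper we answer both questions on every connected graph $G$. Let $N(G)$ be the number of nonempty sets of nodes that induce a connected subgraph. We construct an exact filter with $N(G)$ coordinates. We then show that with even one coordinate fewer, no continuous filter has a worst-case error smaller than that of the constant guess $1/2$. The same number governs the memory, in bits, of randomized algorithms. The lower bounds rest on one construction: a data sequence that stores an arbitrary real number in the posterior weight of each connected set, in such a way that later data can reveal any chosen one of these numbers at every node.

Several lines of earlier work are related. Finite-dimensional filters in discrete time are known to be tied to exponential families~\cite{Saw,FR}, and a low-dimensional recursion is available when a change crosses a sensor array in a known order~\cite{RV}. Factored approximations have error guarantees in expectation over the data~\cite{BK} or under mixing assumptions~\cite{RW}. For the model of~\cite{AN1,AN2}, we know of no earlier memory lower bound, and of no exact recursion whose size is bounded in time and subexponential in $d$ on a family of connected graphs.

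We also borrow several ideas. Weights that factor over connected components are those of a polymer system~\cite{GK}. The closest statistical precedent is due to Drton and Richardson~\cite{DR}, whose binary marginal independence models have M\"obius parameters that factor in this way, and hence have dimension $N(G)$. Our update is a restriction of the fast M\"obius transform~\cite{KS}. The use of the Borsuk--Ulam theorem follows the theory of nonlinear widths~\cite{DHM}, and the use of max-plus limits to bound dimensions is in the spirit of~\cite{Dra}. The bounds on bits use the augmented indexing problem~\cite{MNSW} and Morris's approximate counters~\cite{Mor}.

Section~\ref{sec:setup} describes the model and the exact filter. The lower bounds are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:pf:gap}--\ref{sec:pf:bits}. Two calculations are left to the appendices.

\section{Posterior updates on connected sets}\label{sec:setup}
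Throughout, $G=(V,E)$ is a connected graph with $d\ge2$ nodes, $N:=N(G)$, and $\Et:=E\cup\{\{j\}:j\in V\}$. Note that $|\Et|\le\min\{N,d^2\}$. The change points $\lambda_j$, $j \in V$, are independent, with $\pr(\lambda_j=t)=\rho_j(1-\rho_j)^{t-1}$ for $t\ge1$, where $\rho_j\in(0,1)$. We write $\rmin:=\min_j\rho_j$ and $\rho^A:=\prod_{j\in A}\rho_j$.

Each $e\in\Et$ carries a stream $X_e^1,X_e^2,\dots$. Given the change points, all observations are independent, and $X_e^t$ has density $g_e$ if $t<\min_{j\in e}\lambda_j$ and density $f_e$ otherwise. The densities are positive. With $X_*^t:=(X_e^t)_{e\in\Et}$, the quantities to be tracked are
\[
 \gamma_j^n:=\pr(\lambda_j\le n\mid X_*^1,\dots,X_*^n),
\]
which are denoted $\gamma_j^n[n]$ in~\cite{AN2}.

A \emph{filter of dimension $k$} is a recursion $S_t=\Phi_t(S_{t-1},X_*^t)$ on a subset of $\reals^k$, with $S_0$ fixed. Its output at time $t$ is an arbitrary function of $t$ and $S_t$. The filter is \emph{continuous} if each $\Phi_t$ is. For Gaussian data, the exact and mean-field recursions of~\cite{AN2} are continuous filters of dimensions $2^d-1$ and $d$.

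\subsection{Inputs, chains and scores}
For $A\subset V$, let $\chi_e(A):=1\{e\cap A\ne\emptyset\}$. The functions $\chi_e$, $e\in\Et$, are linearly independent. We call a combination $\phi=\sum_e\xi_e\chi_e$ an \emph{input}, and set $\|\phi\|:=\max_e|\xi_e|$. The observation $X_*^t$ determines the input $\phi_t$ with coefficients
\[
 \xi_e^t:=\log\frac{f_e}{g_e}(X_e^t)\quad(e\in E),\qquad
 \xi_j^t:=\log\frac{f_j}{g_j}(X_j^t)-\log(1-\rho_j)\quad(j\in V).
\]
A \emph{chain} is a sequence $A_1\subset\dots\subset A_n$ of subsets of $V$, with repetitions allowed. There are $(n+1)^d$ chains. The \emph{score} of a chain is $\sum_t\phi_t(A_t)$, and its \emph{weight} is $\rho^{A_n}\exp(\text{score})$.

The sets $A_t=\{j:\lambda_j\le t\}$ form a random chain. The prior probability of a given chain is
\[
 \prod_{j\in V}(1-\rho_j)^n\cdot\rho^{A_n}\prod_{t\le n}\prod_{j\in A_t}(1-\rho_j)^{-1}.
\]
Multiplying by the likelihood shows that \emph{the posterior probability of a chain is proportional to its weight}.

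Let $w_n(A)$ be the sum of $\exp(\text{score})$ over chains with $A_n=A$, and let $w_0(A):=1\{A=\emptyset\}$. Then
\begin{align}\label{eq:rec}
 w_n=e^{\phi_n}\odot\zeta w_{n-1},\qquad(\zeta w)(A):=\sum_{B\subset A}w(B),
\end{align}
where $\odot$ is the pointwise product, and
\begin{align}\label{eq:out}
 1-\gamma_j^n=\frac{Z_n(V\setminus\{j\})}{Z_n(V)},\qquad Z_n(U):=\sum_{A\subset U}\rho^Aw_n(A).
\end{align}
Up to a rescaling of coordinates, \eqref{eq:rec} is the exact iteration of~\cite{AN2}, with $\zeta$ in the role of $T_{\mathrm{ex}}$.

\subsection{An exact filter}
Call a function $w$ on the subsets of $V$ \emph{multiplicative} if $w(\emptyset)=1$ and $w(A\cup B)=w(A)w(B)$ whenever $A$ and $B$ are disjoint and no edge joins them. Such a function is determined by its $N$ values on connected sets, and these values are arbitrary.

\begin{thm}\label{thm:exact}
Every $w_n$ is multiplicative. Its values on connected sets form a filter of dimension $N(G)$, continuous in the inputs, which computes $\gamma_j^n$ exactly for all $j$ and $n$. It uses $O(|\Et|\,N(G))$ arithmetic operations per step.
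\end{thm}

\begin{proof}
Multiplicative functions form a semigroup under $\odot$, which contains $w_0$ and $A\mapsto\rho^A$. It contains $e^\phi$ for every input $\phi$, because no $e\in\Et$ meets two sets $A,B$ as in the definition.

The operator $\zeta$ is the composition, over $j\in V$, of the operators
\[
 (\zeta_jw)(A):=w(A)+1\{j\in A\}\,w(A\setminus\{j\}).
\]
Each of these preserves multiplicativity. Indeed, for $A,B$ as in the definition and $j\in A$,
\[
 (\zeta_jw)(A\cup B)=\big[w(A)+w(A\setminus\{j\})\big]w(B)=(\zeta_jw)(A)\,(\zeta_jw)(B),
\]
and nothing changes if $j\notin A\cup B$. Hence $w_n$ and $Z_n$ are multiplicative.

If $C\ni j$ is connected, then $C\setminus\{j\}$ has at most $\deg(j)$ components, which can be tabulated in advance. So $\zeta_j$ costs $O(\deg(j)N)$ operations, and $\zeta$ costs $O(|\Et|N)$. The same bound holds for multiplication by $e^{\phi_n}$. A second application of $\zeta$ gives $Z_n$, and \eqref{eq:out} gives the output.
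\end{proof}

\begin{exa}
The values of $N(G)$ for some standard graphs are
\[
\begin{array}{cccc}
 \text{path}&\text{cycle}&\text{star}&\text{complete graph}\\ \hline
 d(d+1)/2&\quad d^2-d+1\quad&\quad2^{d-1}+d-1\quad&2^d-1.
\end{array}
\]
Exact inference on a path or a cycle thus costs $O(d^3)$ per step, for all time. The four-node star simulated in~\cite{AN2} has $N=11$. A tree with $d\ge3$ nodes and $\ell$ leaves has $N\ge2^\ell$, since any set of leaves may be added to the set of interior nodes.
\end{exa}

\section{General lower bounds}\label{sec:main}
\subsection{Continuous filters}
We say that the streams are \emph{Gaussian} if, for each $e$, the densities $f_e$ and $g_e$ are normal with equal variances and different means. This is the setting of the simulations in~\cite{AN1,AN2}. The map $X_*^t\mapsto\phi_t$ is then an affine bijection, and we identify observations with inputs. Our main result is the following.

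\begin{thm}\label{thm:gap}
Assume Gaussian streams, and let $\eps\in(0,1/2)$. There is a constant $\kappa$, depending only on $\eps$ and $\rmin$, with the following property. Consider a continuous filter of dimension $1\le k<N(G)$, and let $n\ge2$ satisfy $n/\log n\ge\kappa\,d^5k^2$. Then there are two data sequences of length $n$, with all inputs of norm at most $\log(1+2/\eps)$, which leave the filter in the same state, although
\[
 \max_{j\in V}\gamma_j^n\le\eps\quad\text{for the first},\qquad
 \min_{j\in V}\gamma_j^n\ge1-\eps\quad\text{for the second}.
\]
\end{thm}

\begin{cor}
Assume Gaussian streams and fix a node $j$. The smallest error in estimating $\gamma_j^n$, uniformly over $n$ and the data, that a continuous filter of dimension $k$ can achieve is $0$ if $k\ge N(G)$, and $1/2$ if $k<N(G)$.
\end{cor}

This applies to the mean-field algorithm. It applies equally to any continuous refinement by clusters, pair marginals or mixtures, and to any recurrent network, whose state has fewer than $N(G)$ coordinates.

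The sequences in Theorem~\ref{thm:gap} are bounded, but they are not typical under the model, and the theorem makes no claim about average error or detection delay. For exact computation, however, the obstruction is present near every data sequence.

\begin{thm}\label{thm:local}
Assume Gaussian streams. Suppose that for some node $j$, a continuous filter of dimension $k$ outputs $\gamma_j^{n+2}$ exactly on a nonempty open set of data sequences of length $n+2$. Then $k\ge\min\{n,N(G)\}$. If $G$ is a star with $d\ge6$ nodes, then $k\ge\min\{nd,2^{d-1}\}$.
\end{thm}

On a star, the history up to time $n$ consists of $n(2d-1)$ numbers, and the exact recursion of~\cite{AN2} keeps $2^d-1$. The better of these two is therefore optimal up to a factor of about two, at every horizon.

\subsection{Algorithms with finite memory}
We can drop continuity if we count bits. Assume now that the observations take values in finite alphabets, and that
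\begin{align}\label{eq:F}
 f_e\ne g_e\quad(e\in E),\qquad\min_x\frac{f_j(x)}{g_j(x)}<1-\rho_j\quad(j\in V).
\end{align}
Then every coefficient $\xi_e$ takes both signs. Fix $0<\eta\le\etab$ such that each $\xi_e$ takes a value $\ge\eta$ and a value $\le-\eta$, and always $|\xi_e|\le\etab$.

We call the model \emph{lattice} if all values of all the $\xi_e$ are integer multiples of one number $\sigma_0>0$. For example, take $\rho_j=0.1$ and Bernoulli streams whose mean changes from $11/27$ to $11/15$ on nodes and from $1/3$ to $2/3$ on edges. Then $\xi_e=\pm\log2$ for all $e$.

Consider algorithms that read the data once and carry a fixed number of bits from each step to the next. Within a step they may use $n$, the current time, fresh randomness and unlimited computation. Fix a node $j$. Let $\Mem(n,\delta)$ be the least number of bits with which, on each data sequence of length $n$, one can estimate $1-\gamma_j^n$ within a factor of $2$ with probability at least $1-\delta$. Relative accuracy is natural here, since the stopping rules of~\cite{AN1,AN2} compare $1-\gamma_j^n$ with a small level $\alpha$. Let $h_2$ denote binary entropy.

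\begin{thm}\label{thm:bits}
Assume \eqref{eq:F}. There is a constant $\kappa$, depending only on $\eta,\etab$ and $\rmin$, such that for all $n\ge2$, $\delta\in(0,1/2)$ and $1\le m\le N$,
\[
 (1-h_2(\delta))\,m\log_2\frac{n}{\kappa\,d^5m^2\log n}
 \;\le\;\Mem(n,\delta)\;\le\;(N+|\Et|)\log_2n+\kappa N\log_2\frac d\delta.
\]
For a lattice model, the term $|\Et|$ can be omitted, with $\kappa$ depending also on $\sigma_0$.
\end{thm}

\begin{cor}
(a) For a fixed lattice model satisfying \eqref{eq:F}, if $\delta_n\to0$ and $\log(1/\delta_n)=o(\log n)$, then
\[
 \Mem(n,\delta_n)=(N(G)+o(1))\log_2n.
\]
(b) For a family of models satisfying \eqref{eq:F} with common $\eta,\etab$ and $\rmin$, the memory $\Mem(n,1/3)$ is bounded by a polynomial in $d$ and $\log n$ if and only if $N(G)$ is bounded by a polynomial in $d$.
\end{cor}

Both parts follow by taking $m=N$. For the necessity in (b), take $n=\lceil(2\kappa d^5N^2)^2\rceil$. Then $\log n=O(d)$, and the lower bound is at least $(1-h_2(1/3))N$.

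\section{Proof of Theorem~\ref{thm:gap}}\label{sec:pf:gap}
The following proposition supplies the data sequences for Theorems~\ref{thm:gap} and~\ref{thm:bits}.

\begin{prop}\label{prop:hard}
For each $\eta>0$ there is a constant $\kappa_0=\kappa_0(\eta,\rmin)$ such that the following holds. Let $1\le m\le N$, $\Delta\in(0,1]$ and $n\ge2$ satisfy
\begin{align}\label{eq:n}
 n\Delta\ge\kappa_0\,d^5m^2\log n.
\end{align}
There are input sequences $P(z)$, of a common length and continuous in $z\in[0,1]^m$, and input sequences $Q(i,y)$, for $1\le i\le m$ and $y\in[0,1]$, with all inputs of norm at most $\eta$, such that $P(z)$ followed by $Q(i,y)$ has length $n$ and gives, for every $j\in V$,
\begin{align}
 1-\gamma_j^n&\le n^{-d^2}&&\text{if }z_i\ge y+\Delta,\label{eq:yes}\\
 \frac{\gamma_j^n}{1-\gamma_j^n}&\le\frac1{e^\eta-1}+\frac1n&&\text{if }z_i\le y.\label{eq:no}
\end{align}
\end{prop}

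We first deduce the theorem. Take $m=k+1$, $\Delta=1$ and $\eta=\log(1+2/\eps)$. Choose $\kappa$ so large that the hypothesis on $n$ implies \eqref{eq:n} and $1/n\le\eps/2$.

The state of the filter after reading $P(z)$ is a continuous function of $z$ with values in $\reals^k$. The boundary of $[0,1]^{k+1}$ is a $k$-sphere with antipodal map $z\mapsto\mathbf1-z$. By the Borsuk--Ulam theorem, there is a boundary point $z$ for which $P(z)$ and $P(\mathbf1-z)$ lead to the same state. Exchanging the two points if necessary, we have $z_i=1$ for some $i$.

Append $Q(i,0)$ to both sequences. The final states agree. By \eqref{eq:yes}, the sequence built from $z$ has $\gamma_j^n\ge1-\eps$ for all $j$. By \eqref{eq:no}, the other has $\gamma_j^n\le\eps$ for all $j$.\qed

\subsection{Proof of Proposition~\ref{prop:hard}}
Let $D:=dm$. Choose distinct connected sets $C_1,\dots,C_m$ with $|C_1|\ge\dots\ge|C_m|$, and let $\tau:=\sum_i|C_i|\le D$. The next lemma, proved in Section~\ref{sec:pf:write}, stores $z_i$ in the best score of a chain ending at $C_i$.

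\begin{lem}\label{lem:write}
There are numbers $b_1,\dots,b_m\in[-4D,-2D]$ and inputs $\phi_1,\dots,\phi_\tau$, affine in $z\in[0,1]^m$ and of norm at most $8D$, such that the largest score $F_z(A)$ of a chain with $A_\tau=A$ satisfies
\[
 F_z(A)\le4D|A|\quad(A\subset V),\qquad F_z(C_i)=4D|C_i|+b_i+z_i\quad(1\le i\le m).
\]
\end{lem}

\paragraph{Reading one coordinate.}
For a connected set $C$, define the input
\begin{align}\label{eq:pi}
 \pi_C:=\sum_{j\notin C}\chi_j+\sum_{\{j,l\}\in E,\ \{j,l\}\subset C}(2\chi_{\{j,l\}}-\chi_j-\chi_l).
\end{align}
The value $\pi_C(A)$ is $|A\setminus C|$ plus the number of edges inside $C$ with exactly one end in $A$. Since $C$ is connected, it is zero for $A\in\{\emptyset,C\}$ and at least one otherwise. Also $\|\pi_C\|\le d$.

Given $(i,y)$, pick $v\in C_i$ and extend the inputs of Lemma~\ref{lem:write} by
\begin{align*}
 \phi_{\tau+1}(A)&:=-4D|A|+(2-b_i-y)\chi_v(A)-5D\,\pi_{C_i}(A),\\
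 \phi_{\tau+2}(A)&:=-2\chi_v(A)-5\pi_V(A).
\end{align*}
These two do not depend on $z$. All $\tau+2$ inputs have norm at most $\Lambda:=10dD$.

The best score of a chain of length $\tau+1$ ending at $A$ is $\max_{B\subset A}F_z(B)+\phi_{\tau+1}(A)$. This is $0$ for $A=\emptyset$. For $A=C_i$ the maximum is attained at $B=C_i$, because $F_z(C_i)\ge4D(|C_i|-1)$, so the best score is $2+z_i-y\in[1,3]$. For every other $A$, it is at most $2+4D-5D\le0$. Adding $\phi_{\tau+2}$, we find that among chains of length $\tau+2$,
\begin{align}\label{eq:coarse}
 \max_{A_{\tau+2}=V}\text{score}=z_i-y,\qquad\max_{A_{\tau+2}\ne V}\text{score}=0.
\end{align}

\paragraph{Making the inputs small.}
Let $L:=\lfloor n/(2\tau+4)\rfloor$ and $L':=\lceil3d\eta^{-1}\log n\rceil$. For $\kappa_0$ large, \eqref{eq:n} gives $L\ge n/(8D)$ and $L'\le n/2$. We form a sequence of $n$ inputs in three parts:
\begin{itemize}
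\item a head of $n-(\tau+2)L-L'$ copies of the input $A\mapsto-\eta|A|$;
\item $\tau+2$ blocks, the $t$th consisting of $L$ copies of $(\eta/\Lambda)\phi_t$;
\item a tail of $L'$ copies of $A\mapsto-\eta|A|$.
\end{itemize}
Let $P(z)$ consist of the head and the first $\tau$ blocks, and let $Q(i,y)$ be the rest.

Consider any chain of length $n$. For each $r\le L$, its sets at the $r$th position of each block form a chain of length $\tau+2$. The blocks contribute $\eta/\Lambda$ times the sum of the scores of these $L$ short chains. By \eqref{eq:coarse}, this contribution is at most zero if $A_n\ne V$, and also if $z_i\le y$. The head and the tail always contribute at most zero. We will bound the number of chains by $(n+1)^d\le n^{2d}$.

Suppose that $z_i\ge y+\Delta$. The chains with $j\notin A_n$ have total weight at most $n^{2d}$. Now take the chain that is empty in the head, is constant on each block and follows a best short chain ending at $V$, and equals $V$ in the tail. Its score is at least
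\[
 \frac{L\eta\Delta}{\Lambda}-\eta dL'
 \ge\frac{\eta n\Delta}{80d^3m^2}-3d^2\log n-\eta d
 \ge\Big(\frac{\eta\kappa_0}{80}-3\Big)d^2\log n-\eta d.
\]
Since $\rho^V\ge\rmin^d$, its weight exceeds $n^{2d+d^2}$ when $\kappa_0$ is large in terms of $\eta$ and $\rmin$. This proves \eqref{eq:yes}.

Suppose that $z_i\le y$. A chain that becomes nonempty before the tail has score at most $-\eta L'$, so such chains have total weight at most $n^{2d}n^{-3d}\le1/n$. The weights of the remaining chains factor over nodes. Among them, let $\omega\ge1$ be the total weight of those with $j\notin A_n$. Those with $j\in A_n$ then have total weight $\omega\rho_j\sum_{r=1}^{L'}e^{-\eta r}\le\omega/(e^\eta-1)$. This proves \eqref{eq:no}.\qed

\subsection{Proof of Lemma~\ref{lem:write}}\label{sec:pf:write}
We use $m$ rounds. Round $i$ allows a chain to grow along a spanning tree of $C_i$, one node at a time. The difficulty is that a chain may combine moves from different rounds, so we choose rewards under which this never helps.

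Order each $C_i$ so that every node except the first, called the \emph{root}, has an earlier neighbor, and fix one such neighbor as its \emph{parent}. Round $i$ has one time step for each $v\in C_i$, in this order. Let $H_i:=\sum_{l<i}(|C_l|-1)$, so that $0\le H_i\le D-1$. To the step $t$ that belongs to node $v$ in round $i$, assign the reward
\[
 c_t:=\begin{cases}H_i+z_i-3D&\text{if $v$ is the root,}\\-i&\text{otherwise.}\end{cases}
\]
Root rewards lie in $[-3D,-2D]$, and the others lie in $[-D,-1]$. With $p$ the parent of $v$, define
\[
 \psi_t:=c_t\chi_v-4D(\chi_{\{v,p\}}-\chi_p)-8D\sum_{j\ne v}\chi_j,
\]
omitting the middle term for a root. Note that $\chi_{\{v,p\}}-\chi_p$ is the indicator that $v\in A$ and $p\notin A$.

Set $\psi_{\tau+1}(A):=-4D|A|$ and $\phi_t:=\psi_t-\psi_{t+1}$. All coefficients of all the $\psi_t$ lie in $[-8D,0]$, so $\|\phi_t\|\le8D$. With $A_0:=\emptyset$, summation by parts gives
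\[
 \sum_{t=1}^\tau\phi_t(A_t)=4D|A_\tau|+\sum_{t=1}^\tau\big[\psi_t(A_t)-\psi_t(A_{t-1})\big].
\]
Call the bracket the \emph{gain} at step $t$. It is zero if $A_t=A_{t-1}$. Otherwise the chain makes a \emph{move}, of one of three kinds.
\begin{itemize}
\item It adds only $v$, and either $v$ is the root or $p\in A_{t-1}$. We call this move \emph{legal}. Its gain is $c_t$.
\item It adds only $v$, which is not the root, and $p\notin A_{t-1}$. The gain is $c_t-4D\le-4D$.
\item It adds some node other than $v$. The gain is at most $4D-8D=-4D$.
\end{itemize}
All gains are nonpositive, which proves $F_z(A)\le4D|A|$.

Fix $i$, let $r:=|C_i|$, and define
\[
 \beta(l):=H_l-3D-l(r-1),\qquad b_i:=\beta(i)\in[-4D,-2D].
\]
The chain that makes exactly the legal moves of round $i$ ends at $C_i$ with total gain $b_i+z_i$. It remains to show that every other chain ending at $C_i$ has total gain at most $b_i$.

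We have $\beta(l+1)-\beta(l)=|C_l|-r$, which is nonnegative for $l<i$ and nonpositive for $l\ge i$. Hence
\begin{align}\label{eq:beta}
 \beta(l)\le b_i\quad\text{for all }l,\qquad\beta(l)\le b_i-1\quad\text{if }|C_l|>r.
\end{align}
A chain with an illegal move, or with two root moves, has total gain at most $-4D\le b_i$. Any other chain ending at $C_i$ begins with a root move, say in round $l$, and then makes $r-1$ legal non-root moves in rounds $l$ or later.

If one of these moves is in a round later than $l$, the total gain is at most $\beta(l)+z_l-1\le b_i$. If all are in round $l$, then $C_i\subset C_l$. For $l\ne i$ this forces $|C_l|>r$, and the total gain is $\beta(l)+z_l\le b_i$ by \eqref{eq:beta}.\qed

\section{Proof of Theorem~\ref{thm:local}}
We may assume that the open set has the form $U\times U'$, where $U$ refers to the first $n$ observations and $U'$ to the last two.

\subsection{The state determines $w_n$}
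Suppose that two points of $U$ lead to the same state $S_n$. Then they give the same $\gamma_j^{n+2}$ for every continuation in $U'$, and hence, by analyticity, for every continuation.

Fix a connected set $C$, and use \eqref{eq:pi} to set $\phi_{n+1}=-K\pi_C$ and $\phi_{n+2}=-K\pi_V$. As $K\to\infty$, recursion \eqref{eq:rec} gives $w_{n+2}(V)\to1+(\zeta w_n)(C)$, and $w_{n+2}(A)\to0$ for $A\notin\{\emptyset,V\}$. Therefore
\[
 \frac{\gamma_j^{n+2}}{1-\gamma_j^{n+2}}\longrightarrow\rho^V\big(1+(\zeta w_n)(C)\big).
\]
So the two points give the same $\zeta w_n$ on connected sets, and by multiplicativity on all sets. Since $\zeta$ is invertible, they give the same $w_n$.

\subsection{The dimension of the reachable set}
In the variables $u_e^t:=\exp\xi_e^t$, the vector of values of $w_n$ on connected sets is a polynomial map. Let $R_n\subset\cplx^N$ be the Zariski closure of its complex image. This variety is irreducible, and its dimension $r_n$ is the generic rank of the Jacobian.

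A nonzero minor of the Jacobian cannot vanish on a real open set, so rank $r_n$ is attained in $U$. By the inverse function theorem, $w_n$ is injective on some $r_n$-dimensional ball in $U$. The continuous map $S_n$ is then injective on this ball too. The Borsuk--Ulam theorem, applied to a sphere in the ball, gives $k\ge r_n$.

We next show that $R_\tau=\cplx^N$, where $\tau$ is as in Lemma~\ref{lem:write} with $m=N$. Choose $z$ so that the numbers $F_z(C_i)$ are linearly independent over $\mathbb Q$, and multiply the inputs of the lemma by $s>0$. Then
\[
 e^{sF_z(C_i)}\le w_\tau(C_i)\le(\tau+1)^de^{sF_z(C_i)}.
\]
As $s\to\infty$, distinct monomials in the $w_\tau(C_i)$ have distinct exponential rates. In any nonzero polynomial, one monomial therefore dominates. So no nonzero polynomial vanishes on $R_\tau$.

Finally, let $\Gamma:\cplx^N\times\cplx^{\Et}\to\cplx^N$ be the polynomial update given by \eqref{eq:rec}. Then $R_{n+1}$ is the closure of $\Gamma(R_n\times\cplx^{\Et})$. Taking $u=0$ shows that $R_0=\{0\}\subset R_1$, and by induction $R_n\subset R_{n+1}$. If $r_n=r_{n+1}$, irreducibility gives $R_n=R_{n+1}$. The sequence is then constant from $n$ on, so $R_n=\cplx^N$. Thus $r_n$ increases strictly until it reaches $N$, and $r_n\ge\min\{n,N\}$. The stronger bound on $r_n$ for stars is proved in Appendix~\ref{app:star}.\qed

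\section{Proof of Theorem~\ref{thm:bits}}\label{sec:pf:bits}
Both bounds use the following observation. The score of a chain is a sum, over $e\in\Et$, of one suffix sum $\sum_{t\ge t_e}\xi_e^t$, possibly empty. Hence
\begin{equation}\label{eq:pert}
\parbox{0.82\textwidth}{if all suffix sums of all coefficients change by at most $b$, then every posterior probability changes by a factor of at most $e^{2bd^2}$.}
\end{equation}

\subsection{The lower bound}
Let $K$ be the largest power of two not exceeding $n/(\kappa_0d^5m^2\log n)$. We may assume $K\ge2$, since otherwise the claim is trivial for $\kappa\ge2\kappa_0$. Apply Proposition~\ref{prop:hard} with $\Delta=1/K$.

We turn $P(z)$ and $Q(i,y)$ into actual data, treating the two parts and the different streams separately. At each step, choose a symbol with $\xi_e\ge\eta$ if the desired partial sum, including the current step, is at least the sum realized so far. Otherwise choose a symbol with $\xi_e\le-\eta$. By induction, the desired and realized partial sums differ by at most $\etab$. The suffix sums of the concatenation therefore differ by at most $3\etab$.

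Let $a:=(2+1/(e^\eta-1))^{-1}$. By \eqref{eq:yes}, \eqref{eq:no} and \eqref{eq:pert}, the realized data satisfy
\[
 1-\gamma_j^n\le n^{-d^2}e^{6\etab d^2}\quad\text{if }z_i\ge y+1/K,\qquad
 1-\gamma_j^n\ge a\,e^{-6\etab d^2}\quad\text{if }z_i\le y.
\]
After enlarging $\kappa_0$ in terms of $\eta$ and $\etab$, condition \eqref{eq:n} makes the second bound more than four times the first. An estimate within a factor of $2$ then distinguishes the two cases.

Let $z$ be uniform on $\{0,1/K,\dots,1-1/K\}^m$, and let $S$ be the memory content after the data for $P(z)$. List the binary digits of $z_1,\dots,z_m$, most significant first within each coordinate, as independent fair bits $J_1,\dots,J_{m\log_2K}$.

Given the earlier bits, $J_l$ is decided by one comparison of the form ``$z_i\le y$ or $z_i\ge y+1/K$''. It can thus be recovered with error probability at most $\delta$ by running the algorithm from $S$ on the data for $Q(i,y)$. By the chain rule for mutual information and Fano's inequality,
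\[
 \Mem(n,\delta)\ge I(z;S)=\sum_lI(J_l;S\mid J_1,\dots,J_{l-1})\ge(1-h_2(\delta))\,m\log_2K.
\]
This is the lower bound, with $\kappa=2\kappa_0$.

\subsection{The upper bound}
Suppose first that all coefficients lie in $\sigma\ints$, where $0<\sigma\le\delta/(400d^2)$. For a lattice model, we take the largest such $\sigma$ of the form $\sigma_0/l$ with $l$ an integer.

For $x>0$, let $\rnd(x)$ be one of the two points of the grid $\{e^{\sigma l}:l\in\ints\}$ that bracket $x$, chosen at random so that its mean is $x$. Starting from $\wh_0=w_0$, maintain
\[
 \wh_t(C):=e^{\phi_t(C)}\rnd\big((\zeta\wh_{t-1})(C)\big)\qquad(C\text{ connected}),
\]
using independent randomness for each pair $(t,C)$. Extend $\wh_t$ multiplicatively to all sets. The next lemma, proved in Appendix~\ref{app:round}, shows that the relative variance stays bounded over time.

\begin{lem}\label{lem:round}
For all $t$ and $A$,
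\[
 \ex\,\wh_t(A)=w_t(A),\qquad\ex\,\wh_t(A)^2\le e^{\sigma|A|}w_t(A)^2,
\]
and always $e^{-\sigma dt}w_t(A)\le\wh_t(A)\le e^{\sigma dt}w_t(A)$.
\end{lem}

We output \eqref{eq:out} with $\wh_n$ in place of $w_n$. By the lemma and Minkowski's inequality, the numerator and the denominator are unbiased, with relative variance at most $e^{\sigma d}-1\le\delta/200$. By Chebyshev's inequality, both have relative error at most $1/10$ with probability at least $1-\delta$. Their ratio is then correct within a factor of $11/9$.

For $1\le t\le n$ we have $|\log w_t(C)|\le n\etab d^2+d\log(n+1)$. By the last part of the lemma, each $\wh_t(C)$ takes one of $O(nd^2/\sigma)$ grid values. The $N$ counters thus fit in $N\log_2n+O(N\log(d/\delta))$ bits, which settles the lattice case.

In general, take $\sigma=\delta/(400d^2)$ and round each coefficient to the nearest multiple of $\sigma/n$. For each stream, keep the running sum modulo $\sigma$, which takes $\lceil\log_2n\rceil$ bits. Pass the carry, a multiple of $\sigma$ of size at most $\etab+2\sigma$, to the algorithm above. This changes each suffix sum by at most $2\sigma$. By \eqref{eq:pert}, it costs a further factor of at most $e^{1/200}$, and $\frac{11}9e^{1/200}<2$.\qed

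\appendix

\section{The reachable set of a star}\label{app:star}
We use the following form of~\cite[Theorem~4.1]{CGG}: for $\ell\ge5$, the Zariski closure of the set of sums of $n$ rank-one tensors in $(\cplx^2)^{\otimes\ell}$ has dimension $\min\{n(\ell+1),2^\ell\}$.

Let the star have center $0$ and leaves $1,\dots,d-1$. Put $p_e(t):=\prod_{r=t}^nu_e^r$. These are arbitrary positive numbers. For a set $A$ of leaves, sum first over the time $t$ at which the center joins the chain, and then over the time $s$ at which each leaf joins. This gives
\[
 w_n(\{0\}\cup A)=\sum_{t=1}^na_t\prod_{l\in A}x_l(t),
\]
where
\[
 a_t:=p_0(t)\prod_{l=1}^{d-1}p_{\{0,l\}}(t),\qquad
 x_l(t):=\sum_{s=1}^np_l(s)\,\frac{p_{\{0,l\}}(\min\{s,t\})}{p_{\{0,l\}}(t)}.
\]
As an array indexed by $A$, this is the tensor $\sum_ta_t\bigotimes_l(1,x_l(t))$.

Choose $p_{\{0,l\}}=1/p_l$. Then $x_l(t)=t\,p_l(t)+\sum_{s>t}p_l(s)$, so $x_l$ is an invertible linear function of $p_l$. The numbers $a_t$ can be set freely through $p_0$. Hence $(a,x)$ ranges over a nonempty real open set, and the resulting tensors are Zariski dense among sums of $n$ rank-one tensors. Taking $\ell=d-1$ gives $r_n\ge\min\{nd,2^{d-1}\}$.

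\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
The function $e^{\phi_t}\odot\zeta\wh_{t-1}$ is multiplicative. Rounding changes its value on each of the at most $d$ components of a set by a factor in $[e^{-\sigma},e^\sigma]$. The last claim of the lemma follows by induction on $t$.

We prove the two moment claims by induction on $|A|$, for all $t$ at once. They are trivial for $A=\emptyset$. The variable $\wh_t(A)$ uses only the randomness attached to connected subsets of $A$. If $A$ is disconnected, the factors belonging to its components are therefore independent, and the claims follow by multiplication.

Now let $A=C$ be connected, and put
\[
 \Theta_t:=\exp\sum_{r\le t}\phi_r(C),\qquad W_t:=\frac{\wh_t(C)}{\Theta_t},\qquad
 Y_t:=\frac1{\Theta_{t-1}}\sum_{B\subsetneq C}\wh_{t-1}(B),\qquad\overline Y_t:=\sum_{r\le t}Y_r.
\]
The grid is invariant under multiplication by $\Theta_{t-1}$, so $W_0=0$ and $W_t=\rnd(W_{t-1}+Y_t)$. Let $\ex'$ denote expectation conditional on all the randomness attached to proper subsets of $C$. Under this conditioning the $Y_t$ are fixed, and $W_t-\overline Y_t$ is a martingale.

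Let $x=W_{t-1}+Y_t$, and let $x^-\le x<x^+$ be consecutive grid points. Since $W_{t-1}$ is zero or a grid point, we have $x^-\ge W_{t-1}$. The variance of the rounding at step $t$ is thus
\[
 (x-x^-)(x^+-x)\le Y_t\,(e^\sigma-1)\,x.
\]
As $\ex'x=\overline Y_t$, summing these variances gives
\[
 \ex'W_t=\overline Y_t,\qquad
 \ex'W_t^2\le\overline Y_t^2+(e^\sigma-1)\sum_{r\le t}Y_r\overline Y_r\le e^\sigma\,\overline Y_t^2.
\]
By the induction hypothesis and \eqref{eq:rec}, $\ex\overline Y_t=w_t(C)/\Theta_t$. By the induction hypothesis and Minkowski's inequality, $\ex\overline Y_t^2\le e^{\sigma(|C|-1)}(\ex\overline Y_t)^2$. Taking expectations in the last display proves both claims for $C$.\qed

\end{document}
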